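# Non-preemptive Priority Queueing System with Advance Notice of Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the high-priority queue of the two-class non-preemptive M/M/1 system can be shortened when its arrivals are announced a finite time $w$ in advance and the service times of waiting low-priority customers are known. Among non-preemptive policies that serve the high class in arrival order and keep the low class stable, the least average length of the high class is
$$\frac{\lambda_1(\mu+\lambda_2e^{-\mu w})}{\mu(\mu-\lambda_1)}$$
at every load $\rho<1$. One policy minimizes the whole waiting-time distribution of the high class and keeps the average length of the low class $O(1/(1-\rho))$, for fixed $\lambda_1,\mu,w$. The results extend to general service times under moment and continuity assumptions, with a hazard-rate condition for attainment.

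## 1. Introduction

A switch that has begun to transmit a packet normally finishes it, so urgent packets are delayed by unimportant ones. However, the switch knows the lengths of the packets it holds. A reservation message or an upstream sensor may also tell it when urgent packets will come. It can then try to fit the unimportant packets into the gaps.

Preemptive priority removes the influence of the low class by interrupting services. Non-preemptive priority does not. For two classes with arrival rates $\lambda_1,\lambda_2$ and a common exponential service rate $\mu$, Zhao and Hu [1] derive the joint generating function of the lengths and obtain
$$L_1=\frac{\lambda_1(\mu+\lambda_2)}{\mu(\mu-\lambda_1)},\tag{1}$$
in agreement with Cobham [2]. The preemptive value is $\lambda_1/(\mu-\lambda_1)$. We ask how much of the difference can be removed without interrupting any service. The obstacle is capacity. Holding a customer back until it fits wastes the end of a gap, and near full load there is almost no time to waste.

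Spencer, Sudan and Xu [3] study a lookahead window for admission control. Yoo, Qiao and Dixit [4] isolate classes in a loss system by giving the high class extra notice. Bjørnstad, Hjelme and Stol [5] protect guaranteed traffic in a hybrid optical network by means of a delay line. Borodin, He and Mottu [6] use advance notice in place of preemption for worst-case throughput. Coffman and Stolyar [7] study the stability of queues whose customers are packed into successive intervals. To our knowledge, the least delay of the high class with notice $w>0$, subject to serving all low-class traffic, has not been determined.

In this article we show that the optimum is (1) with $\lambda_2$ replaced by $\lambda_2e^{-\mu w}$. Notice therefore reduces the penalty of non-preemption exponentially, with no loss of capacity. The lower bound adapts the decomposition principle of Fuhrmann and Cooper [8] and Boxma and Groenendijk [9] to policies that see the future. The construction cuts the gaps into slots whose lengths have the law of a low-class service time truncated at $w$, except for a fixed fraction whose lengths can be chosen. Filling the slots uses the analysis of Best Fit through matching, as in Shor [10], and the benefit of excess supply, as in Akbarpour et al. [11]. The usefulness of a small flexible fraction is the theme of Tsitsiklis and Xu [12].

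## 2. System description

### 2.1 Model description

We allow general service times and return to the model of [1] in Section 4.3. The assumptions are as follows.

1. The classes arrive in independent Poisson streams of rates $\lambda_1,\lambda_2>0$ to a single server, initially empty. Service times are independent and distributed as $S_1,S_2>0$. We assume $ES_1^3<\infty$, $ES_2^2<\infty$, and that $\bar F(y)=P(S_2>y)$ is continuous. With $\rho_i=\lambda_iES_i$, we assume $\rho=\rho_1+\rho_2<1$.

2. Services are never interrupted. Class 1 is served in arrival order and class 2 in any order. The server may idle.

3. Fix $0\le w<\infty$. Let $\mathcal F_t$ be generated by the class-1 arrival epochs and service times up to $t$, the entire class-2 input, and independent auxiliary randomness. A *policy with notice $w$* is one whose actions up to time $t$ are $\mathcal F_{t+w}$-measurable.

Assumption 3 is generous, which strengthens the lower bound. Our policy uses only the announced class-1 epochs and the service times of class-2 customers already present.

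Let $N_i(t)$ be the number of class-$i$ customers in the system. Let $t_n$ and $W_n$ be the arrival epoch and waiting time of the $n$th class-1 customer. The performance measures are
$$L_i=\limsup_{t\to\infty}\frac1t\int_0^tEN_i(u)\,du,\qquad P_t(x)=\frac{E\,\#\{n:t_n\le t,\ W_n>x\}}{\lambda_1t}.$$

A policy is *stable* if $N_2(t)/t\to0$ almost surely. This holds whenever $L_2<\infty$. Indeed, Markov's inequality and Borel–Cantelli along $t=2^k$ then give $\int_0^tN_2=o(t^2)$ almost surely. On the other hand, for large $t$, the event $N_2(t)\ge\delta t$ forces $N_2\ge\delta t/2$ on a preceding interval of length proportional to $t$, by the law of large numbers for arrivals.

The construction needs one more condition.

**(H)** $\bar F(w)>0$, and $e^{\gamma y}\bar F(y)$ is nonincreasing on $[0,w]$ for some $\gamma>\lambda_1$.

Thus the hazard rate of $S_2$ is at least $\gamma$ on $[0,w]$. In the model of [1], (H) always holds with $\gamma=\mu$.

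### 2.2 State description

Split a class-2 service into its *head*, of length $S_2\wedge w$, and its *tail*, of length $T=(S_2-w)^+$. Let $Z^*(t)$ be the class-1 work present plus the remainder of any tail in progress. Let $Z(t)$ start at zero, have the same upward jumps as $Z^*$, and decrease at unit rate whenever it is positive. Since $Z^*$ is nonnegative and decreases at rate at most one,
$$W_n\ge Z^*(t_n-)\ge Z(t_n-).\tag{2}$$

A tail that begins at time $t$ belongs to a service started at time $t-w$. Hence **$Z$ is adapted to $(\mathcal F_t)$**, although the policy need not be.

Call a policy *transparent* if it never idles while a class-1 customer waits, and no class-1 customer is present while a head is being served or at the instant a tail begins. For such a policy (2) holds with equality, and every tail begins when $Z=0$. For $w=0$, ordinary non-preemptive priority is transparent.

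Let $Z^0(t)$ be the workload of the queue fed by class 1 alone, and let $W^0$ have its stationary law. We use two standard facts. First, $Z^0(t)$ is stochastically at most $W^0$. Second, by the Pollaczek–Khinchine formula, $W^0$ is distributed as $0$ with probability $1-\rho_1$ and as $S_e+W^0$ with probability $\rho_1$. Here $S_e$ is independent of $W^0$ and has density $P(S_1>u)/ES_1$. Assumption 1 gives $E(W^0)^2<\infty$.

Finally, let $R$ be independent of $W^0$, with density $\lambda_2\bar F(w+z)/(1-\rho_1)$ on $z>0$ and its remaining mass at $0$.

## 3. Long-run system description

### 3.1 State-change equation

Fix $x\ge0$ and define
$$\psi(z)=P(W^0+z>x),\qquad \varphi'(z)=\frac{\psi(z)-\psi(0)}{1-\rho_1},\qquad \varphi(z)=\int_0^z\varphi'(u)\,du.$$
The function $\varphi$ is nonnegative, convex and Lipschitz, with $\varphi(0)=\varphi'(0)=0$. The distributional equation for $W^0$ gives
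$$\psi(z)=(1-\rho_1)1_{\{z>x\}}+\rho_1E\psi(z+S_e).$$
Consequently
$$-\varphi'(z)+\lambda_1E[\varphi(z+S_1)-\varphi(z)]=-\varphi'(z)+\rho_1E\varphi'(z+S_e)=\psi(0)-1_{\{z>x\}}.\tag{3}$$

Let $T_k$ be the length of the $k$th tail, and let $Z_k$ be the value of $Z$ just before that tail is added. If a class-1 arrival occurs at the same instant, add the arrival first.

Write $\varphi(Z(t))$ as the sum of its drift and its jumps. Since $Z$ is adapted, the compensation formula applies to the class-1 jumps. With (3), this gives
$$\frac1tE\int_0^t1_{\{Z(u)>x\}}du=\psi(0)+\frac1tE\sum_{\text{tails begun by }t}[\varphi(Z_k+T_k)-\varphi(Z_k)]-\frac{E\varphi(Z(t))}t.\tag{4}$$
By (2) and the same compensation formula, $P_t(x)$ is at least the left side of (4), with equality for a transparent policy. We also record that
$$\psi(0)+\lambda_2E\varphi(T)=\psi(0)+\lambda_2\int_0^\infty\varphi'(z)\bar F(w+z)\,dz=P(W^0+R>x).\tag{5}$$

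### 3.2 Cutting the gaps into slots

In this subsection and the next, assume $w>0$ and (H). Put
$$\kappa=\frac{(\gamma-\lambda_1)\bar F(w)}{\lambda_1},\qquad\theta=\frac\kappa{1+\kappa}.$$

A *slot* starts at an $(\mathcal F_t)$-stopping time $s$ at which the server is available and class 1 is absent. Before it starts, the scheduler nominates a number $h\in[0,w]$. This is the head length of a waiting customer, or $0$ if no customer is nominated. Define
$$H(y)=(1-\theta)\bar F(y)+\theta1_{\{y<h\}},\qquad0\le y<w.$$

By (H), the following holds as an inequality of measures on $[0,w]$:
$$d\big(e^{\lambda_1y}\bar F(y)\big)\le-(\gamma-\lambda_1)\bar F(w)e^{\lambda_1y}dy=-\kappa\lambda_1e^{\lambda_1y}dy.$$
Since $(1-\theta)\kappa=\theta$, the function $e^{\lambda_1y}H(y)$ is nonincreasing, and it is at most one. We may therefore draw, with fresh randomness, a timer $X\in[0,w]$ such that
$$P(X>y)=e^{\lambda_1y}H(y),\qquad0\le y<w.$$
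The timer has an atom at $h$ of mass at least $\theta e^{\lambda_1h}$, including when $h=0$ or $h=w$. Mark an event $\mathcal E\subset\{X=h\}$ of exactly this probability.

Let $G$ be the time from $s$ to the next class-1 arrival. It is exponential with rate $\lambda_1$ and independent of $\mathcal F_s$. The slot has length
$$Y=\min(G,X).$$
Call the slot *chosen* if $\mathcal E$ occurs and $G>h$, and *forced* otherwise. Since $X\le w$, the scheduler knows the type and length of the slot at time $s$.

We have $P(Y>y)=H(y)$ for $y<w$. A slot is chosen with probability $\theta e^{\lambda_1h}e^{-\lambda_1h}=\theta$, and its length is then $h$. Subtracting this part gives, whatever the earlier history and the class-2 input,
$$P(\text{chosen})=\theta,\qquad P(\text{forced},\ Y\in\cdot\,)=(1-\theta)P(S_2\wedge w\in\cdot\,).\tag{6}$$

At the start of the slot the server begins at most one class-2 customer, whose head length is at most $Y$. It idles for any remaining part of the slot, and we call this time *waste*. A customer with a tail can be placed only when $Y=w$, and its service continues past the slot. The server then clears all class-1 work before another slot starts. These rules are transparent, because no class-1 arrival falls inside a slot and $G=w$ has probability zero.

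The outcome of the slot depends on class-1 arrivals only up to $s+Y$. Hence the next slot again starts at an $(\mathcal F_t)$-stopping time. By (6), the successive types and forced lengths form an i.i.d. sequence, independent of the class-2 input.

### 3.3 Filling the slots

Fix an integer $m\ge4/\kappa$ and put $M=m+\lceil\kappa m/2\rceil$. Group the class-2 customers, in arrival order, into batches of $M$. Let $a_j$ be the time at which batch $j$ is complete, with $a_0=0$.

The policy works in *frames*. Frame $j$ begins as soon as frame $j-1$ has ended, batch $j$ is complete, and class 1 is absent. Between frames only class 1 is served, without unnecessary idling. The customers left over from batch $j-1$ are called *old*. Frame $j$ consists of successive slots, used as follows.

1. In every slot an old customer is nominated, if one remains. It is served if the slot is chosen.
2. Each of the first $m$ forced slots takes a remaining customer of batch $j$ with the longest head that fits, if there is one. Later forced slots stay empty.
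3. No further slot starts once $m$ forced slots have occurred and all old customers have been served.

The frame ends at the time $e_j$ when its last slot, any tail, and the ensuing class-1 work are finished. Put $e_0=0$. Every frame is almost surely finite, and batch $j$ has left by time $e_{j+1}$.

Let $D_j$ be the total waste in frame $j$. We show that its second moment is bounded independently of $m$. From now on, $C$ denotes constants that depend only on $\lambda_1,w,\gamma$ and the laws of $S_1,S_2$. They do not depend on $m$ or $\lambda_2$.

**Chosen slots.** These have no waste.

**The first $m$ forced slots.** For $0\le y\le w$, let $Q(y)$ count those of length at least $y$ that receive no head of length at least $y$. Their total waste is $\int_0^wQ(y)\,dy$, and $U_j=Q(0)$ of them stay empty.

Let $z$ be the smallest head length at least $y$ among the customers of batch $j$ that these slots never take. Put $z=\infty$ if there is none. That customer is always available, so every slot of length at least $z$ receives a head of length at least $z$. All heads with lengths in $[y,z)$ are taken, and they must therefore be taken by slots with lengths in $[y,z)$. Thus
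$$Q(y)=\#\{\text{slots with length in }[y,z)\}-\#\{\text{heads with length in }[y,z)\}.\tag{7}$$

By (6), the $m$ slot lengths and $M$ head lengths can be represented as truncations at $w$ of $m+M$ independent copies of $S_2$. Either $z\le w$ or $z=\infty$, so (7) is unchanged if we use the untruncated values. Sort these values, and write $+1$ for a slot and $-1$ for a customer. The resulting arrangement is uniformly random and independent of the sorted values.

By (7), $Q(y)$ is at most the largest partial sum of the arrangement starting from the first value at least $y$. By exchangeability, this is stochastically at most the largest partial sum starting from the beginning. The reflection principle gives, for $k\ge1$,
$$P(Q(y)\ge k)\le\binom{m+M}{m-k}\Big/\binom{m+M}{m}\le\Big(\frac mM\Big)^k\le(1+\kappa/2)^{-k}.\tag{8}$$
Hence $U_j$ and $\int_0^wQ(y)\,dy$ have second moments at most $C$.

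**Later forced slots.** Frame 1 has none. For $j\ge2$ there are $M-m+U_{j-1}$ old customers. The numbers of forced slots between successive chosen slots are independent geometric variables of mean $1/\kappa$, independent of $U_{j-1}$. Let $V'$ be the sum of the first $M-m$ of these variables, and $V''$ the sum of the next $U_{j-1}$. The number of later forced slots is
$$(V'+V''-m)^+\le(V'-m)^++V''.$$
By (8), $E(V'')^2\le C$. Also $EV'\le m/2+1/\kappa\le3m/4$, so
$$E\big[((V'-m)^+)^2\big]\le(4/m)^2E(V'-EV')^4\le C.$$
Each of these slots wastes at most $w$.

Altogether, there is a constant $d$, independent of $m$ and $\lambda_2$, such that
$$ED_j\le d,\qquad ED_j^2\le C.\tag{9}$$

Given the class-2 input, frames end at stopping times of the i.i.d. sequence of slot types and forced lengths. The outcomes in different frames can therefore be regarded as initial segments of independent i.i.d. sequences $\Omega_1,\Omega_2,\ldots$, independent of the class-2 input. For $j\ge2$, $D_j$ is one fixed function of $\Omega_{j-1},\Omega_j$ and the service times in batches $j-1$ and $j$. So each of the sequences $D_2,D_4,\ldots$ and $D_3,D_5,\ldots$ is i.i.d.

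## 4. Performance evaluation

### 4.1 Waiting time and average length of class 1

Consider any stable policy. All but $N_2(t-w)=o(t)$ of the class-2 customers who arrived by time $t-w$ have started service by then. Let $g\ge0$ satisfy $g(0)=0$ and $Eg(T)<\infty$. The strong law, applied to $g$ for the upper bound and to truncations of $g$ for the lower bound, gives
$$\frac1t\sum_{\text{tails begun by }t}g(T_k)\to\lambda_2Eg(T)\quad\text{almost surely}.\tag{10}$$

In particular, the input to $Z$ has long-run rate $\rho_1+\lambda_2ET<1$, so $Z(t)/t\to0$ almost surely. This ratio is dominated by the total arriving work divided by $t$, which is uniformly integrable for $t\ge1$. Hence $E\varphi(Z(t))=o(t)$.

Convexity gives $\varphi(Z_k+T_k)-\varphi(Z_k)\ge\varphi(T_k)$. Now (4), (5), (10) and Fatou's lemma yield
$$\liminf_{t\to\infty}P_t(x)\ge P(W^0+R>x).\tag{11}$$

For a transparent policy, every $Z_k$ is zero. The sum in (4) is then at most the sum of $\varphi(T)$ over all class-2 arrivals up to $t$. Dropping the last term of (4), we obtain
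$$P_t(x)\le P(W^0+R>x)\qquad\text{for all }t>0.\tag{12}$$

To pass to averages, write $S_{1,n}$ for the $n$th class-1 service time. For every $c>0$,
$$\sum_{t_n\le t-2c}(W_n\wedge c+S_{1,n}\wedge c)\le\int_0^tN_1(u)\,du\le\sum_{t_n\le t}(W_n+S_{1,n}).$$
Take expectations and divide by $t$. On the left use (11) and Fatou's lemma, and then let $c\to\infty$. This gives $L_1\ge\rho_1+\lambda_1E(W^0+R)$. For a transparent policy, (12) on the right gives the reverse inequality. Computing $EW^0$ and $ER$, we have proved the following.

**Theorem 1:** *Under assumptions 1–3, every stable policy with notice $w$ satisfies*
$$\liminf_{t\to\infty}P_t(x)\ge P(W^0+R>x)\quad(x\ge0),$$
$$L_1\ge\rho_1+\lambda_1\,\frac{\lambda_1ES_1^2+\lambda_2E\big[((S_2-w)^+)^2\big]}{2(1-\rho_1)}.$$
*For every stable transparent policy, $P_t(x)$ converges and both bounds hold with equality.*

### 4.2 Average length of class 2

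It remains to show that the policy of Section 3.3 is stable, and to bound its cost to class 2. Put $b=ES_2$, so that $1/\lambda_2>b$, and choose
$$m=\Big\lceil\max\Big\{\frac4\kappa,\ \frac{2(d+2)}{b(1-\rho)}\Big\}\Big\rceil.$$
Then $M$ lies between two constant multiples of $1/(1-\rho)$.

We use Kingman's bound [13]. It states that a random walk started at zero, with i.i.d. steps of mean $-r<0$ and variance $v$, has expected supremum at most $v/(2r)$.

**A recursion for the frames.** Let $A(t)$ be the class-1 work arriving up to $t$. Let
$$I(t)=t-A(t)+Z^0(t)$$
be the cumulative idle time of the queue fed by class 1 alone. Whenever the real system holds no class-1 work, $Z^0(t)=0$ and $I(t)$ is the time the real server has not spent on class 1. Between frames, the real class-1 workload equals $Z^0$. Therefore
$$I(e_j)=\max\{I(a_j),I(e_{j-1})\}+\sigma_j,\tag{13}$$
where $\sigma_j$ is $D_j$ plus the class-2 work served in frame $j$.

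Let $B_j$ be the work in batch $j$, with $B_0=0$, and define
$$\xi_j=B_j+A(a_j)-A(a_{j-1})-(a_j-a_{j-1}),\qquad\eta_j=B_{j-1}+B_j+Z^0(a_j).$$
The $\xi_j$ are i.i.d., with variance at most $CM/\lambda_2^2$ and mean $-r$, where
$$r=M(1-\rho)/\lambda_2\ge2(d+2).$$

Frames $i,\ldots,j$ serve class-2 customers only from batches $i-1,\ldots,j$. Iterating (13), we find that $\Delta_j=I(e_j)-I(a_j)$ satisfies
$$\Delta_j\le\max_{1\le i\le j}\Big[\eta_i+\sum_{l=i}^jD_l+\sum_{l=i+1}^j\xi_l\Big].$$
Hence
$$\Delta_j\le d+1+\max_i\,[\eta_i-(j-i)]+\max_i\sum_{l=i}^j(D_l-d-1)+\max_i\sum_{l=i+1}^j(\xi_l+d+2).\tag{14}$$

We bound the expectations of the three maxima in turn.

- Each $\eta_i$ is stochastically at most $2Mb+\eta$, where $\eta$ is the sum of $W^0$ and $2M$ independent centred class-2 service times. Since $E\eta^2\le CM$, the first expectation is at most
$$2Mb+\sum_{k\ge0}E(\eta-k)^+\le2Mb+E|\eta|+\tfrac12E\eta^2\le CM.$$
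- In the second maximum, separate $D_1$ and split the other terms by parity. By (9) and Kingman's bound, its expectation is at most $C$.
- The third maximum involves i.i.d. steps of mean at most $-r/2$. Its expectation is at most $CM/(\lambda_2^2r)\le CM/\lambda_2$.

Thus $E\Delta_j\le CM/\lambda_2$ for every $j$.

**Return to real time.** For the stopping time $\tau=\min(e_j,a_j+n)$, the definition of $I$ gives
$$(\tau-a_j)-(A(\tau)-A(a_j))\le\Delta_j+Z^0(a_j).$$
By optional stopping, the left side has mean $(1-\rho_1)E(\tau-a_j)$. Letting $n\to\infty$, we get $E(e_j-a_j)\le CM/\lambda_2$. Therefore
$$E(e_{j+1}-a_{j-1})\le CM/\lambda_2.\tag{15}$$

Let $K(t)$ count the batches $j$ with $a_{j-1}\le t<e_{j+1}$. These batches contain all class-2 customers present at time $t$. Their indices are consecutive and end at $J(t)=\max\{j:a_{j-1}\le t\}$. With $J_0=\lceil2\lambda_2t/M\rceil+1$,
$$\int_0^tK(u)\,du\le\sum_{j\le J_0}(e_{j+1}-a_{j-1})+t\,(J(t)-J_0)^+.$$
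The Poisson tail gives $E(J(t)-J_0)^+\to0$. By (15), the long-run average of $EK$ is at most $C$. Since $N_2\le MK$, we conclude that $L_2\le CM$. In particular, the policy is stable.

**Workload.** The class-2 work at time $t$ is at most
$$2MbK(t)+\max_{0\le k\le J(t)}\sum_{l=J(t)-k+1}^{J(t)}(B_l-2Mb).$$
The index $J(t)$ is independent of the service times, so Kingman's bound shows that the maximum has mean at most $C$. The class-1 work is at most $Z$, whose average mean is at most $E(W^0+R)\le C$ by (12). The average total workload is thus at most $CM$.

Conversely, no policy has less total work than a server that never idles while work is present. That server's average workload is $(\lambda_1ES_1^2+\lambda_2ES_2^2)/(2(1-\rho))$. We obtain the following.

**Theorem 2:** *Suppose assumptions 1–3 and (H) hold, with $w>0$. For every $\lambda_2$ with $\rho<1$, the policy of Section 3.3, with $m$ as above, is stable and transparent. It attains both bounds of Theorem 1 and satisfies*
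$$L_2\le\frac C{1-\rho}.$$
*Its average total workload is within a factor $C$ of the least possible under any policy. The constant $C$ depends only on $\lambda_1,w,\gamma$ and the laws of $S_1,S_2$.*

Some condition like (H) is needed for stable transparent policies to exist. Suppose $S_2$ is exponential with rate $\mu_2<\lambda_1$. Under a transparent policy, heads of length $w$ are disjoint intervals inside the idle periods of $Z^0$. These periods occur at rate $\lambda_1(1-\rho_1)$ and are exponential with rate $\lambda_1$. Stability therefore requires
$$\lambda_2e^{-\mu_2w}\le\frac{\lambda_1(1-\rho_1)}{e^{\lambda_1w}-1},$$
which fails for large $w$.

### 4.3 The M/M/1 system

Let $S_1$ and $S_2$ both be exponential with rate $\mu$, so that (H) holds. Then
$$P(W^0>x)=\rho_1e^{-(\mu-\lambda_1)x},\qquad P(W^0+S_e>x)=e^{-(\mu-\lambda_1)x}.$$
The variable $R$ is exponential with rate $\mu$ with probability $\rho_2e^{-\mu w}/(1-\rho_1)$, and is zero otherwise. Hence
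$$P(W^0+R>x)=(\rho_1+\rho_2e^{-\mu w})e^{-(\mu-\lambda_1)x}.$$

Under ordinary priority, Cobham's formula [2] gives
$$L_2=\rho_2+\frac{\rho_2\rho}{(1-\rho_1)(1-\rho)}.$$
We use this value because the expression for $L_2$ printed in [1] does not vanish at $\lambda_2=0$. The bound of Theorem 2 has the same heavy-traffic order.

We finally show that knowledge of service times is essential. Suppose a policy knows all future arrival epochs but learns each service time only on completion. Suppose also that $N_i(t)/t\to0$ almost surely for both classes.

Given the arrival epochs, completions occur with intensity at most $\mu$. Fix $y>0$. The expected number of class-1 arrivals up to $t$ with a completion in $(t_n-y,t_n]$ is at most $\lambda_1t\mu y$. Any other class-1 customer with $W_n=0$ and $t_n\ge y$ is preceded by an idle interval of length $y$. These intervals are disjoint, because each ends with the start of a service. The expected idle time up to $t$ is $(1-\rho)t+o(t)$. Therefore
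$$\limsup_{t\to\infty}(1-P_t(0))\le\mu y+\frac{1-\rho}{\lambda_1y}.$$
Minimizing over $y$ gives part (b) below. Part (a) follows from Theorems 1 and 2, with ordinary priority used when $w=0$.

**Theorem 3:** *Consider the two-class M/M/1 system with common service rate $\mu$ and $\rho<1$, under assumption 2.*

*(a) For every $0\le w<\infty$, among stable policies with notice $w$,*
$$\min L_1=\frac{\lambda_1(\mu+\lambda_2e^{-\mu w})}{\mu(\mu-\lambda_1)},\qquad\min\,\liminf_{t\to\infty}P_t(x)=(\rho_1+\rho_2e^{-\mu w})e^{-(\mu-\lambda_1)x}.$$
*One policy attains these minima for all $x\ge0$ at once and has $L_2\le C(\lambda_1,\mu,w)/(1-\rho)$.*

*(b) If service times are learned only on completion and $N_i(t)/t\to0$ almost surely for both classes, then even with unlimited notice,*
$$\limsup_{t\to\infty}(1-P_t(0))\le2\sqrt{(1-\rho)/\rho_1}.$$

Let $\rho\to1$ with $\rho_1$ fixed. In case (b), the fraction of class-1 customers served at once tends to zero. Under the optimal policy of (a), it tends to $(1-\rho_1)(1-e^{-\mu w})$.

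## 5. Conclusion

For the model of [1], formula (1) cannot be improved by a stable policy without notice, as long as class 1 keeps its arrival order. With notice $w$ and known class-2 service times, the excess over the preemptive value can be multiplied by $e^{-\mu w}$, and by no smaller factor. A notice of three mean service times thus removes about 95% of the excess, at every load below one. Merging all lower classes into one stream, as suggested in [1], gives the same conclusion for the top class of a system with any number of classes and a common exponential service rate. We have not determined the best constant in the bound for $L_2$, or the optimum in general when (H) fails.
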